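# A Sharp Factor-of-Two Gap Between the Error Exponents of Quantized and Unquantized Distributed Detection with Gaussian Noise and Equal Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Viswanathan asked how far quantized-but-uncoded distributed detection (QDD) can outperform unquantized distributed detection (UDD) at equal power and bandwidth. We answer this question for the Bayes error exponent, with Gaussian observations, independent Gaussian reporting channels, an average power constraint, and one real channel use per sensor. With equal priors, no sensor rule has more than twice the exponent of UDD, at any sensing signal-to-noise ratio (SNR) $s$ and any channel SNR $c$. The factor two is sharp: as both SNRs grow, the optimal exponent is $-\ln(e^{-s/2}+e^{-c/2})+o(1)$, and a QDD rule attains it. This rule spends its largest amplitudes on its least decisive observations. When the SNRs grow at a fixed ratio, the largest gain over UDD is $3/2$ for binary threshold rules and $5/3$ for monotone rules, while three levels placed out of order already give more than $5/3$. With unequal priors $\pi_0,\pi_1$, the largest gain in this high-SNR limit is $1+1/(4\pi_0\pi_1)$.

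**Index Terms:** Distributed detection, quantize or not quantize, Chernoff information, amplify-and-forward, power constraint.

## I. Introduction

Consider $N$ sensors that observe $-\mu$ under $H_0$ and $\mu$ under $H_1$, in independent Gaussian noise of variance $\sigma_s^2$. Each sensor sends one real number, of average energy at most $\mathcal E$, over its own Gaussian channel with noise variance $\sigma_c^2$. A fusion center (FC) applies the likelihood ratio test to the received values. In UDD a sensor sends its observation, scaled to the available energy. In QDD it quantizes the observation and sends a real level assigned to the cell. We also allow every other measurable sensor rule, including randomized ones.

Distributed detection goes back to Tenney and Sandell [2], and its error exponent for many sensors to Tsitsiklis [3]. Chamberland and Veeravalli [4] found that binary sensors can beat analog ones under a power constraint. This contrasts with estimation in Gastpar's Gaussian sensor network [5], where uncoded transmission is optimal. Cao and Viswanathan [1] introduced QDD and compared its two-level version with UDD, using the Chernoff information for large networks. Their computations show that each system wins in part of the $(\sigma_s,\sigma_c)$ plane. They left open the limit of the gap between QDD and UDD. Determining it requires a converse for all sensor rules at all noise levels.

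The closest other results concern relays. Abou-Faycal and Médard [6] found the error-optimal map for one memoryless relay. Gomadam and Jafar [7] optimized a generalized SNR for relays whose signals add at the destination. For one relay their high-power gain over amplification is two. Neither result determines the exponent of a large network, where the FC needs the reliability of each observation as well as its sign. For relaying one bit over two discrete channels [8], Ling and Scarlett [9], [10] found the optimal exponent. Their scheme conveys reliability over long blocks of channel uses, whereas a sensor here has a single use.

The contributions are as follows.

1. With equal priors, the exponent of every sensor rule is at most twice that of UDD, at all noise levels (Theorem 1). For every finite $N$, UDD with $4N$ sensors is at least as good as any system with $N$ sensors. The constant $4$ improves to $2+o(1)$ at high SNR (Corollary 1).
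2. For any fixed priors, we find the optimal exponent up to an additive $o(1)$ as both SNRs grow, and attain it by QDD (Theorem 2). This shows that the factor two is sharp.
3. With equal priors and SNRs growing at a fixed ratio, we find the largest gains of binary threshold rules and of monotone rules. Both are below the gain of a non-monotone three-level rule (Theorem 3).

Section II defines the systems and their exponents. Section III proves the converse. Section IV compares the systems at high SNR, and Section V concludes.

*Notation:* Logarithms are natural and $\bar\lambda=1-\lambda$. The standard normal density and tail function are $\phi$ and $Q$, and $G$ is a standard normal variable. We write $D(\cdot\|\cdot)$ for relative entropy, $I$ for mutual information, and $h$ for differential entropy.

## II. Systems and Error Exponents

### A. UDD and General Sensor Rules

Put $a=\mu/\sigma_s$, $s=a^2$ and $c=\mathcal E/\sigma_c^2$. After rescaling, a sensor observes $X$ with density $\phi_0(x)=\phi(x+a)$ or $\phi_1(x)=\phi(x-a)$. It sends $Y=\gamma(X,U)$, where $U$ is private randomness. The FC receives $Z=Y+W$, with $W\sim\mathcal N(0,1)$. A rule is *admissible* if $E[Y^2]\le c$, where the expectation includes the prior. The priors are equal except in Section IV-A.

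UDD uses $Y=\sqrt{c/(1+s)}\,X$. Its Bayes error with $N$ sensors and its exponent are

$$
P_u(N)=Q\big(\sqrt{N\rho}\big),\qquad C_u=\frac\rho2,\qquad\text{where }\ \rho=\frac{sc}{1+s+c}. \tag{1}
$$

For the energy $\mathcal E=\mu^2+\sigma_s^2$ used in [1], $\rho=\mu^2/(\sigma_s^2+\sigma_c^2)$.

### B. Chernoff Information

Let $p_j$ be the density of $Z$ under $H_j$. Define

$$
M_\lambda=\int p_0^{\bar\lambda}p_1^{\lambda}\,dz,\qquad C=\max_{0\le\lambda\le1}(-\ln M_\lambda),\qquad C^*=\sup_{\gamma\text{ admissible}}C .
$$

We call $C/C_u$ the *gain* of a rule.

The map $(x,y)\mapsto x^{\bar\lambda}y^\lambda$ is increasing, concave and homogeneous. Hence $M_\lambda$ is superadditive in $(p_0,p_1)$ and cannot decrease under data processing. Moreover, suppose $p_j(z)\ge w_jE[\phi(z-Y_j)]$ for constants $w_j>0$ and a random pair $(Y_0,Y_1)$. Concavity and Jensen's inequality give

$$
M_\lambda\ge w_0^{\bar\lambda}w_1^{\lambda}\exp\Big(-\tfrac12\lambda\bar\lambda\,E(Y_1-Y_0)^2\Big). \tag{2}
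$$

Let $P^*(N)$ be the infimum of the Bayes error over $N$ admissible rules, which may differ between sensors. The next lemma shows that $C^*$ is its exponent. The argument is the classical one of [11] (see also [3]).

***Lemma 1:*** $\ \tfrac12\exp\big(-NC^*-e^{9s/4}\sqrt N\big)\le P^*(N)\le\tfrac12\exp(-NC^*)$.

*Proof:* The upper bound is the Chernoff bound for identical rules.

For the lower bound, let $L_k$ be the log-likelihood ratio of $Z_k$, and let $L=\sum_kL_k$. Write $E_\lambda$ for expectation under the product of the sensors' tilted densities $p_0^{\bar\lambda}p_1^\lambda/M_\lambda$. Since $E_\lambda L$ is nonpositive at $\lambda=0$ and nonnegative at $\lambda=1$, it vanishes at some $\lambda$. For this $\lambda$, the Bayes error $P_e$ satisfies

$$
2P_e\ge e^{-NC^*}E_\lambda\min\{e^{-\lambda L},e^{\bar\lambda L}\}\ge\exp\big(-NC^*-\sqrt{\operatorname{Var}_\lambda L}\big).
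$$

Data processing gives $M_\lambda\ge e^{-s/2}$, and bounds both $\int p_0^2/p_1$ and $\int p_1^2/p_0$ by $e^{4s}$. Using $x^2\le e^x+e^{-x}-2$ and $p_0^{\bar\lambda}p_1^\lambda\le\bar\lambda p_0+\lambda p_1$, we obtain $E_\lambda L_k^2\le e^{9s/2}$. $\square$

## III. The Limit of the Gap

Treating either stage as noiseless gives $2C\le\min(s,c)$. This does not bound the gain uniformly, because $\min(s,c)/\rho=2+1/s$ when $s=c$. We therefore prove four lemmas that use both stages.

Let $\bar\phi=(\phi_0+\phi_1)/2$ and $T=\tanh(aX)$. As functions of the observation,

$$
\phi_1=(1+T)\bar\phi,\qquad \phi_0=(1-T)\bar\phi,\qquad \sqrt{1-T^2}\,\bar\phi=e^{-s/2}\phi . \tag{3}
$$

Put $\xi=E[T^2]$. Since $\cosh x\le e^{x^2/2}$,

$$
1-\xi=e^{-s/2}E[\operatorname{sech}(aG)]\ge\frac{e^{-s/2}}{\sqrt{1+s}}. \tag{4}
$$

### A. Energy Spent on Decisive Observations

***Lemma 2:*** Every admissible rule satisfies

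$$
2C\le\min\{s,\ c(1+\xi)/2\}, \tag{5}
$$

$$
2C\le E[T^2Y^2]. \tag{6}
$$

*Proof:* Data processing gives $M_\lambda\ge e^{-2\lambda\bar\lambda s}$. Next, let $Y_0,Y_1$ be independent reports under $H_0,H_1$, with means $m_0,m_1$. By (3),

$$
-m_0m_1\le(m_1-m_0)^2/4=(E[TY])^2\le\xi c .
$$

Therefore

$$
E(Y_1-Y_0)^2=2E[Y^2]-2m_0m_1\le2c(1+\xi), \tag{7}
$$

and (2) gives (5).

For (6), reveal $(|X|,U)$ to the FC. This pair has the same law under both hypotheses. Condition on it, and put

$$
\delta=|T|,\qquad y_\pm=\gamma(\pm|X|,U),\qquad f_\pm(z)=\phi(z-y_\pm).
$$

The conditional densities of $Z$ are

$$
g_1=\tfrac{1+\delta}2f_++\tfrac{1-\delta}2f_-,\qquad g_0=\tfrac{1-\delta}2f_++\tfrac{1+\delta}2f_- .
$$

Reflection about $(y_++y_-)/2$ exchanges them. Thus $\int g_0^{\bar\lambda}g_1^\lambda$ is convex in $\lambda$ and symmetric about $1/2$, where it is smallest. Also,

$$
g_0g_1=(1-\delta^2)\Big(\frac{f_++f_-}2\Big)^2+\delta^2f_+f_- .
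$$

With $b=(y_+-y_-)^2/4$, Minkowski's inequality and convexity of the exponential give

$$
\Big(\int\sqrt{g_0g_1}\Big)^2\ge1-\delta^2+\delta^2e^{-b}\ge e^{-\delta^2b}.
$$

Averaging yields $M_\lambda\ge\exp(-E[\delta^2b]/2)$. Finally, $b\le(y_+^2+y_-^2)/2=E\big[Y^2\,\big|\,|X|,U\big]$. $\square$

### B. Energy Spent on Ambiguous Observations

By (6), a good rule must spend energy where $|T|$ is large. The next lemma shows that it must also spend energy where $|T|$ is small. Feed the sensor pure noise $G$, and let $r$ be the density of $\tilde Z=\gamma(G,U)+W$. By (3), the energy used is

$$
\tilde c=E[\gamma(G,U)^2]=e^{s/2}E\big[\sqrt{1-T^2}\,Y^2\big]. \tag{8}
$$

The proof adapts the comparison of rate-distortion with capacity [12] to an exponential loss.

***Lemma 3:*** With $\nu=s/(1+\tilde c)$, every admissible rule satisfies $2C\le s-\nu+\nu^2/6$.

*Proof:* We have $p_1(z)=e^{-s/2}r(z)E[e^{aG}\mid\tilde Z=z]$, and the same formula with $-a$ gives $p_0$. By Jensen's inequality,

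$$
\ln M_\lambda\ge-\frac s2+\bar\lambda K_-+\lambda K_+,\qquad K_\pm=E\ln E[e^{\pm aG}\mid\tilde Z].
$$

Fix a sign and let $V=\pm aG-\ln E[e^{\pm aG}\mid\tilde Z]$. Then $Ee^V=1$ and $EV=-K_\pm$. Since $I(G;\tilde Z)\le\frac12\ln(1+\tilde c)$,

$$
h(V)\ge h(aG\mid\tilde Z)\ge\tfrac12\ln(2\pi e\nu).
$$

For $k>0$, the relative entropy of $V$ with respect to the density $k^ke^{kv-ke^v}/\Gamma(k)$ is nonnegative. Together with Stirling's bound, this gives

$$
h(V)\le\ln\Gamma(k)-k\ln k+k+kK_\pm\le\tfrac12\ln\frac{2\pi}k+\frac1{12k}+kK_\pm .
$$

Taking $k=1/\nu$ yields $2K_\pm\ge\nu-\nu^2/6$. $\square$

### C. Weak Sensors

Lemma 3 does not force $C$ to vanish with $c$. The following bound does.

***Lemma 4:*** If $s\le3/4$, every admissible rule satisfies

$$
1-e^{-C}\le K\,I(X;Z),\qquad K=\frac{9s}{6+4s}.
$$

*Proof:* Clearly $K\ge s$. We also have $K\ge3\xi/2$, by (4) and the inequality

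$$
\frac{e^{-s}}{1+s}\ge\Big(\frac{3-s}{3+2s}\Big)^2 .
$$

To check this inequality, note that the logarithm of the ratio of its sides vanishes at $0$ and has derivative $s(3+s+2s^2)/[(1+s)(3-s)(3+2s)]\ge0$.

We next show that

$$
Ee^{\theta T}\le e^{\xi\theta^2/2}\qquad(\theta\in\mathbb R). \tag{9}
$$

Let $T_u$ be the posterior mean at time $u$ of the equiprobable drift $\pm1$ of a Brownian motion. Then $T_s$ has the law of $T$, and $dT_u=(1-T_u^2)\,dB_u$ for a standard Brownian motion $B$ [13]. By Itô's formula,

$$
\frac d{du}E\cosh(\theta T_u)=\frac{\theta^2}2E\big[\cosh(\theta T_u)(1-T_u^2)^2\big]\le\frac{\theta^2}2\,E\cosh(\theta T_u)\,\frac d{du}ET_u^2 .
$$

Here $\frac d{du}ET_u^2=E(1-T_u^2)^2$, and the inequality holds because the two factors are oppositely monotone in $|T_u|$. Integration and the symmetry of $T$ give (9).

Let $\Pi$ be the posterior law of $X$ given $Z$. Put $t=E_\Pi T$, $\mathcal D=D(\Pi\|\bar\phi)$ and $\tau=2\lambda-1$. By (3),

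$$
1-M_\lambda=E f_\tau(t),\qquad f_\tau(t)=1+\tau t-(1-t)^{\bar\lambda}(1+t)^\lambda .
$$

Since $I(X;Z)=E\mathcal D$, it suffices to prove $f_\tau(t)\le K\mathcal D$ for all $|\tau|\le1$. By symmetry, assume $t=\tanh\ell$ with $\ell\ge0$. Then

$$
f_\tau(t)=1+\tau\tanh\ell-e^{\tau\ell}\operatorname{sech}\ell\ \le\ 1-\frac{\tanh\ell}{\ell}\Big(1-\ln\frac{\sinh\ell}{\ell}\Big),
$$

by maximizing over $\tau$. At $\ell=3/2$ the right side is below $0.61$. Put $t_0=\tanh(3/2)$, so that $0.61<\frac34t_0^2$.

1) *Suppose $\ell\le3/2$.* We have $f_\tau(0)=f_\tau'(0)=0$, and

$$
f_\tau''(t)=4\lambda\bar\lambda(1-t)^{-1-\lambda}(1+t)^{\lambda-2}
$$

is convex. Hence $f_\tau(t)/t^2=\int_0^1(1-v)f_\tau''(vt)\,dv$ is convex. Its values at $\pm t_0$ are below $3/4$, because $f_\tau(-t)=f_{-\tau}(t)$. Thus $f_\tau(t)\le\frac34t^2$. The variational formula for relative entropy and (9) give $t^2\le2\xi\mathcal D$. Therefore $f_\tau(t)\le\frac32\xi\mathcal D\le K\mathcal D$.

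2) *Suppose $\ell>3/2$.* Let $\Pi_1=(1+T)\Pi/(1+t)$. The chain rule for the pair (hypothesis, observation) gives

$$
\mathcal D\ge D\big(\mathrm{Ber}(\tfrac{1+t}2)\,\|\,\mathrm{Ber}(\tfrac12)\big)+\tfrac{1+t}2D(\Pi_1\|\phi_1)\ge\tfrac12+0.95\,D(\Pi_1\|\phi_1).
$$

Since $E_{\Pi_1}e^{-2aX}=e^{-2\ell}$, Jensen's inequality gives $aE_{\Pi_1}X\ge\ell$. So

$$
D(\Pi_1\|\phi_1)\ge\tfrac12(E_{\Pi_1}X-a)^2\ge\frac{(\ell-s)^2}{2s}.
$$

It follows that

$$
K\mathcal D\ge\frac s2+0.475(\ell-s)^2\ge\frac38+0.475\Big(\ell-\frac34\Big)^2,
$$

because the middle expression decreases in $s\le3/4$. The right side exceeds $0.64$ at $\ell=3/2$ and has slope above $0.71$ thereafter. In comparison, $f_\tau$ is below $0.61$ at $\ell=3/2$, and for larger $\ell$,

$$
\partial_\ell f_\tau\le\operatorname{sech}^2\ell+2(1-\tau)e^{-(1-\tau)\ell}\le\operatorname{sech}^2\ell+\frac2{e\ell}<0.68 .
$$

Hence $f_\tau(t)\le K\mathcal D$ here too. $\square$

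### D. Strong Sensors

For large $s$, the overlaps of $p_0$ and $p_1$ created by the two noise sources must be added together.

***Lemma 5:*** If $s\ge2$ and $|s-c|\le1$, every admissible rule satisfies $2C\le(s+c-1)/2$.

*Proof:* Exchanging the hypotheses if necessary, take $0<\lambda\le1/2$. Put $\alpha=1-2\lambda$ and $q=1-e^{-s}$. Let $(X_0,Y_0)$ and $(X_1,Y_1)$ be independent observation-report pairs under $H_0$ and $H_1$. Define

$$
J=1-\operatorname{sech}\big(a(X_1-X_0)\big),\qquad F_j(z)=\phi(z-Y_j).
$$

We use the identity

$$
\phi_0(x)\phi_1(x')\operatorname{sech}(a(x'-x))=e^{-s}\phi(x)\phi(x')\big[1+\tanh(a(x'-x))\big].
$$

The $\tanh$ term integrates to zero against symmetric functions of $(x,x')$. Hence $EJ=q$ and $E[(1-J)F_0F_1]=e^{-s}r^2$, with $r$ as in Section III-B. Let $E'$ denote expectation after reweighting by $J/q$. Since $0\le J\le1$,

$$
p_0p_1=e^{-s}r^2+qE'[F_0F_1],\qquad p_0\ge qE'F_0 .
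$$

Set $A=p_0^\alpha(e^{-s}r^2)^\lambda$ and $B=p_0^\alpha(qE'[F_0F_1])^\lambda$. Then $M_\lambda=\int(A^{1/\lambda}+B^{1/\lambda})^\lambda$, and Minkowski's inequality gives

$$
M_\lambda^{1/\lambda}\ge\Big(\int A\Big)^{1/\lambda}+\Big(\int B\Big)^{1/\lambda}. \tag{10}
$$

By data processing,

$$
\int A\ge e^{-\lambda s}\int\phi_0^\alpha\phi^{1-\alpha}=e^{-\lambda(1+\alpha)s}.
$$

The function $x^\alpha y^\lambda$ is concave and $\alpha+\lambda=\bar\lambda$, so $B\ge q^{\bar\lambda}E'[F_0^{\bar\lambda}F_1^\lambda]$. By (7), $E'(Y_1-Y_0)^2\le4\hat c$, where $\hat c=c(1+\xi)/(2q)$. Therefore

$$
\int B\ge q^{\bar\lambda}e^{-\lambda(1+\alpha)\hat c}.
$$

Applying the arithmetic-geometric mean inequality to (10) yields

$$
-2\ln M_\lambda\le(1-\alpha^2)\frac{s+\hat c}2-(1-\alpha)\ln2+\frac{1+\alpha}2\ln\frac1q . \tag{11}
$$

For $s\ge2$ we have $\frac12\ln(1/q)<0.0728$. By (4),

$$
\frac{\hat c}c-1\le\frac{2-\sqrt{e^s/(1+s)}}{2(e^s-1)}\le\zeta,
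$$

where $\zeta=0.034$ for $2\le s\le3$ and $\zeta=0$ for $s>3$. Insert these bounds in (11) and maximize the resulting quadratic in $\alpha$. This gives

$$
2C\le\frac{s+c}2-0.62+\frac{\zeta c}2+\frac{0.294}{s+c}.
$$

If $s\le3$, then $1\le c\le4$, and the last two terms total at most $0.017c+0.294/(2+c)$. This convex function equals $0.115$ and $0.117$ at the endpoints. If $s>3$, they total less than $0.06$. In both cases the total is below $0.12$. $\square$

### E. The Factor of Two

***Theorem 1:*** With equal priors and one real channel use per sensor, for all $s,c>0$,

$$
C^*\le\frac{sc}{1+s+c}=2C_u .
$$

*Proof:* Fix an admissible rule, and put $d=s-c$ and $\Sigma=1+s+c$. We show that $C\le\rho$.

If $d\le-1$ then $2\rho\ge s$, and if $d\ge1$ then $2\rho\ge c$. In both cases (5) suffices. So assume $|d|<1$. Since

$$
2\rho=\frac{s+c-1}2+\frac{1-d^2}{2\Sigma},
$$

Lemma 5 settles $s\ge2$. For $s\le2$, we divide the remaining region along the continuous curve

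$$
c_0(s)=\begin{cases}s/3,&0<s\le3/4,\\ (23s-11)/25,&3/4\le s\le2.\end{cases}
$$

1) *Suppose $c\le c_0(s)$ and $s\le3/4$.* Then $\rho\le3/32$, so $1-e^{-\rho}\ge\frac{61}{64}\rho$. Also $I(X;Z)\le\frac12\ln(1+c)\le c/(2\sqrt{1+c})$, and $\Sigma/\sqrt{1+c}\le1+c/2+s\le1+7s/6$. Lemma 4 gives

$$
1-e^{-C}\le\frac{9(1+7s/6)}{12+8s}\,\rho\le\frac{60}{64}\,\rho<1-e^{-\rho}.
$$

2) *Suppose $c\le c_0(s)$ and $3/4\le s\le2$.* By (5), it suffices to show $(1+\xi)\Sigma\le4s$ at $c=c_0(s)$. By (4), this follows from

$$
\frac{e^{-s/2}(7+24s)}{\sqrt{1+s}\,(14-2s)}\ge1 .
$$

The logarithm of the left side has second derivative

$$
-\frac1{(s+7/24)^2}+\frac1{2(1+s)^2}+\frac1{(7-s)^2}\le-\frac1{18}+\frac1{25}<0 .
$$

So the left side is smallest at an endpoint. It exceeds $1.03$ at $s=3/4$ and $1.16$ at $s=2$.

3) *Suppose $c\ge c_0(s)$ and $s\le2$.* Assume that $C>\rho$. By (6),

$$
E[(1-T^2)Y^2]<c-2\rho=c(1-d)/\Sigma .
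$$

The Cauchy–Schwarz inequality and (8) then give

$$
\tilde c\le e^{s/2}c\sqrt{(1-d)/\Sigma}. \tag{12}
$$

Lemma 3 gives $\nu(1-\nu/6)<s-2\rho=s(1+d)/\Sigma$. The reciprocal of the left side is $1/\nu+1/(6-\nu)$, and $\nu\le s$. Hence

$$
\tilde c>\frac{2c}{1+d}-\frac s{6-s}. \tag{13}
$$

Together, (12) and (13) imply

$$
\Psi(s,c):=e^{-s/2}\sqrt{1+s+c}\,\Big[2-\frac{s(1+s-c)}{(6-s)c}\Big]<(1+d)\sqrt{1-d}\le\sqrt{\frac{32}{27}}<1.09 . \tag{14}
$$

We claim that $\Psi(s,c_0(s))>1.10$. Since the square root and the bracket both increase with $c$, this contradicts (14).

For $s\le3/4$, the bracket at $c_0(s)$ is $2-(3+2s)/(6-s)\ge8/7$. By log-concavity, $e^{-s}(1+4s/3)\ge2e^{-3/4}$. Thus $\Psi\ge\frac87\sqrt2\,e^{-3/8}>1.11$.

For $3/4\le s\le2$, the bracket at $c_0(s)$ is

$$
2-\frac{2s(18+s)}{(6-s)(23s-11)} .
$$

The fraction is a constant plus positive multiples of $1/(6-s)$ and $1/(23s-11)$. So the bracket is concave, with endpoint values $8/7$ and $10/7$, and $\Psi(s,c_0(s))$ is log-concave. Its value at $s=3/4$ exceeds $1.11$, and its value at $s=2$ is $\frac{10}7e^{-1}\sqrt{4.4}>1.10$. This proves the claim. $\square$

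Lemmas 2 and 5 hold with the same proofs for vector reports, with squares read as squared norms. Hence, if $s\ge2$ or $|s-c|\ge1$, Theorem 1 remains true when a sensor spreads its energy over any number of channel uses.

***Corollary 1:*** In the setting of Theorem 1, for every $N\ge1$,

$$
P^*(N)\ge Q\big(\sqrt{gN\rho}\big),\qquad g=\min\Big\{4,\ \frac{1+s+c}{\max(s,c)}\Big\}.
$$

In particular $P^*(N)\ge P_u(4N)$ and $g\le2+1/\max(s,c)$. If $|s-c|\ge1$, then $P^*(N)\ge P_u(2N)$.

*Proof:* Revealing the observations gives $P_e\ge Q(\sqrt{Ns})$. Alternatively, generate independent report vectors $\mathbf Y_0,\mathbf Y_1$ under the two hypotheses, transmit the one for the true hypothesis, and reveal both. By (7) and the convexity of $x\mapsto Q(\sqrt x)$,

$$
P_e\ge E\,Q\big(\|\mathbf Y_1-\mathbf Y_0\|/2\big)\ge Q(\sqrt{Nc}).
$$

These two bounds give the second value of $g$.

For the first, let $M$ be the product of the sensors' coefficients $M_{1/2}$. The Cauchy–Schwarz inequality and Theorem 1 give

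$$
(1-2P_e)^2\le1-M^2\le1-e^{-2N\rho}.
$$

Comparing the Gaussian measure of a square with that of its inscribed disk gives $1-e^{-x^2/2}\le(1-2Q(x))^2$. Take $x^2=4N\rho$. $\square$

## IV. Comparison at High SNR

Suppose a QDD rule sends the level $y_i$ on the cell $A_i$. Subadditivity of the square root gives

$$
M_{1/2}\le\sum_{i,j}\sqrt{P(A_i\mid H_0)\,P(A_j\mid H_1)}\;e^{-(y_i-y_j)^2/8}. \tag{15}
$$

### A. The Optimal Exponent

In this subsection the priors $\pi_0,\pi_1>0$ are arbitrary and fixed, and the energy is averaged with these priors, as in [1]. Changing the weights of the two error types changes the Bayes error by a bounded factor. So the proof of Lemma 1 again identifies $C^*$ as the optimal exponent, and $C_u$ is still given by (1).

Observations near zero are rare under both hypotheses, so they can be described with very large amplitudes at negligible cost. Spending large energy on rare events is a familiar device in feedback communication [14]. Non-monotone relay maps have also been used to exploit side information at a destination [15].

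***Theorem 2:*** Let $\kappa=1/(4\pi_0\pi_1)$. As $\min(s,c)\to\infty$,

$$
C^*=-\ln\big(e^{-s/2}+e^{-\kappa c/2}\big)+o(1).
$$

This value is attained, up to $o(1)$, by a deterministic QDD rule whose $O(s^{3/2})$ cells are intervals.

*Proof:* For achievability, let $m=\sqrt{\min(\kappa c,2s)-1/s}$. Send $-2\pi_1m$ when $X<-a/2$, and send $2\pi_0m$ when $X>a/2$. Divide $[-a/2,a/2]$ into $n=\lceil a^3\rceil$ equal intervals, and send $2m+3ai$ on the $i$th one.

The central region has the same probability $p\le e^{-s/8}$ under both hypotheses. The wrong outer cell has probability $Q(3a/2)\le e^{-9s/8}$. So the energy is at most $m^2/\kappa+O(s^4e^{-s/8})$, which is below $c$ for large $s$.

The terms of (15) fall into four groups.

1. A central cell $A$ has width at most $1/s$. Hence $P(A|H_0)P(A|H_1)\le e^{-s+1/a}(\int_A\phi)^2$, and the central diagonal terms total at most $(1+o(1))e^{-s/2}$.
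2. The left outer cell under $H_0$, paired with the right one under $H_1$, contributes at most $e^{-m^2/2}\le(1+o(1))(e^{-\kappa c/2}+e^{-s})$.
3. Each of the other three pairs of outer cells contributes at most $e^{-9s/16}$.
4. All remaining pairs have levels at least $3a$ apart, and total at most $(n+2)^2e^{-9s/8}$.

Thus $M_{1/2}\le(1+o(1))(e^{-s/2}+e^{-\kappa c/2})$.

For the converse, the inequality $(y_1-y_0)^2\le4\kappa(\pi_0y_0^2+\pi_1y_1^2)$ gives $E(Y_1-Y_0)^2\le4\kappa c$. By (2) and data processing,

$$
M_\lambda\ge\exp\big(-2\lambda\bar\lambda\min(s,\kappa c)\big).
$$

If $|2\lambda-1|>1/4$, then $4\lambda\bar\lambda<15/16$, and this bound exceeds $e^{-s/2}+e^{-\kappa c/2}$ once $\min(s,c)$ is large.

Otherwise, split each $p_j$ according to whether $|X|\le a/2$, and use superadditivity. Apply data processing to the central part and (2) to the outer part. Conditioning on the outer region multiplies each second moment by at most $1/(1-p)$. Hence

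$$
M_\lambda\ge\int_{-a/2}^{a/2}\phi_0^{\bar\lambda}\phi_1^\lambda\,dx+(1-p)\exp\Big(-\frac{\kappa c}{2(1-p)}\Big).
$$

The integral is at least $e^{-s/2}(1-2Q(a/4))$. If $\kappa c\le2s$, the second term is $(1-o(1))e^{-\kappa c/2}$. If $\kappa c>2s$, then $e^{-\kappa c/2}=o(e^{-s/2})$ and the integral alone suffices. $\square$

Along $c=\beta s$, with $\beta>0$ fixed and $s\to\infty$, Theorem 2 gives

$$
\frac{C^*}{C_u}\longrightarrow\frac{1+\beta}{\beta}\min(1,\kappa\beta).
$$

The maximum over $\beta$ is $1+\kappa$, attained at $\beta=1/\kappa$. For equal priors, Theorems 1 and 2 therefore give

$$
\sup_{s,c>0}\ \sup_{\text{QDD rules}}\frac{C}{C_u}=\sup_{s,c>0}\frac{C^*}{C_u}=2 .
$$

By Lemma 1, they also show that for no fixed $N$ can $g$ in Corollary 1 be replaced by a constant below $2$.

### B. Binary, Monotone and Three-Level Rules

We return to equal priors. The rules compared in [1] are monotone functions of $X$, as is the estimate-and-forward rule of [7]. The next theorem shows that monotone rules cannot approach the factor two at high SNR.

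***Theorem 3:*** Let the priors be equal, let $c=\beta s$ with $\beta>0$ fixed, and let $s\to\infty$.

1. The best two-level threshold rule has $2C/s\to\min(\beta,1/2)$. Its largest limiting gain is $3/2$, at $\beta=1/2$.
2. Deterministic monotone rules satisfy $2C/s\le\min(\beta,\ 1/2+\beta/4,\ 1)+o(1)$. Their largest limiting gain is $5/3$, attained at $\beta=2/3$.
3. At $\beta=12-8\sqrt2$, a non-monotone three-level rule has limiting gain $13-8\sqrt2>5/3$.

*Proof:* Since $\rho/s\to\beta/(1+\beta)$, the gain is asymptotically $(2C/s)(1+\beta)/\beta$. We first prove the upper bounds.

Let $\gamma$ be nondecreasing, without loss of generality. Put $a_*=a-\sqrt a$ and $R=\gamma(a_*)-\gamma(-a_*)$. Independent reports under the two hypotheses differ by at least $R$ with probability $1-o(1)$. So (7) gives $R^2\le(4+o(1))c$.

For $0<\lambda<1$, choose $\theta\in(-1,1)$ such that

$$
\lambda(1-\theta)^2=\bar\lambda(1+\theta)^2=\frac{4\lambda\bar\lambda}{1+2\sqrt{\lambda\bar\lambda}}\le\frac12 .
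$$

Let $x_*$ be the point of $[-a_*+1,a_*-1]$ nearest to $\theta a$. On at least one of $[-a_*,x_*]$ and $[x_*,a_*]$, the rule varies by at most $R/2$. Suppose it is the first interval; the other case is symmetric.

Apply (2), keeping only $X\in[-a_*,-a_*+1]$ under $H_0$ and $X\in[x_*-1,x_*]$ under $H_1$. Uniformly in $\lambda$, the weights satisfy $w_0\ge e^{-o(s)}$ and $w_1\ge e^{-(1-\theta)^2s/2-o(s)}$. Hence

$$
-2\ln M_\lambda\le\frac s2+\frac{\lambda\bar\lambda R^2}4+o(s)\le\frac s2+\frac c4+o(s).
$$

A two-level threshold rule is constant on one of the two intervals, so for such a rule the term $c/4$ is absent. With (5), this proves the upper bounds on $2C/s$ in parts 1 and 2. After multiplication by $(1+\beta)/\beta$, their maxima are $3/2$ at $\beta=1/2$ and $5/3$ at $\beta=2/3$.

For achievability in part 1, take $\gamma(x)=\sqrt c\,\operatorname{sign}(x)$. Then (15) gives $M_{1/2}\le e^{-c/2}+3e^{-s/4}$.

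For part 2, let $\beta=2/3$, and define

$$
\psi(u)=\sqrt6\,\max\{-\tfrac13,\min(u,\tfrac13)\},\qquad\gamma(x)=a\,\psi(\lfloor x\rfloor/a).
$$

This rule is monotone, has $O(a)$ levels, and satisfies $\gamma^2\le c$. By (15) and the Gaussian tail bound,

$$
\frac{2C}s\ge\inf_{u,v}\Big[\frac{(1+u)^2+(1-v)^2}2+\frac{(\psi(v)-\psi(u))^2}4\Big]-o(1).
$$

The bracket is at least $2/3$ in every case:

- If $u\ge1/3$ or $v\le-1/3$, it is at least $8/9$.
- If $|u|,|v|\le1/3$, it is at least $6/7$.
- If $u\le-1/3$ and $v\ge1/3$, its last term is $2/3$.
- If $u\le-1/3$ and $|v|\le1/3$, it is at least $2/3+2v^2$. The remaining case is symmetric.

For part 3, put $\theta=3-2\sqrt2$, so that $(1-\theta)^2=(1+\theta)^2/2=\beta$. Use the thresholds $\pm\theta a$. With $m=\sqrt{c-1}$, assign the levels $-m,\ m+3a,\ m$ from left to right. The middle cell has probability at most $e^{-\beta s/2}$, so the rule is admissible for large $s$. By (15),

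$$
M_{1/2}\le e^{-m^2/2}+e^{-(1-\theta)^2s/2}+3e^{-(1+\theta)^2s/4}+4e^{-9s/8}=O(e^{-\beta s/2}).
$$

With (5), this gives $2C/s\to\beta$, and the gain tends to $1+\beta$. $\square$

For $2/3<\beta<2$ we have $1/2+\beta/4<\min(1,\beta)$. In this range, every deterministic monotone rule loses a fixed fraction of the optimal exponent at high SNR, however many levels it uses.

### C. Discussion and Future Work

Three questions remain open.

- For finite $N$ and $|s-c|<1$, Corollary 1 gives a constant between $2$ and $4$. We have not proved that $P^*(N)\ge P_u(2N)$ there.
- For sensors with several channel uses, the factor two is proved only when $s\ge2$ or $|s-c|\ge1$.
- For unequal priors, $1+\kappa$ is the largest gain in the high-SNR limit. We do not claim that it is an upper bound at every SNR.

## V. Conclusion

With Gaussian noise in both stages, equal priors and one real channel use per sensor, no sensor rule has more than twice the error exponent of UDD at the same power. QDD approaches this limit when the two SNRs are large and equal. In the high-SNR limit, binary threshold rules gain at most $3/2$ and monotone rules at most $5/3$. The remaining gain comes from reporting rare, ambiguous observations with large amplitudes.
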